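# Repeated Labels and the Computational Price of Privacy in KL-Regularized RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a polynomial-time learner can solve KL-regularized RLHF when each preference label is $\epsilon$-locally private. Rewards are linear with range $B$, the inverse temperature is $\beta\ge2$, and the reference policy covers the optimal one. The learner has $T$ prompts and $T$ labels, and may show one comparison to at most $R$ labelers. For fixed $\epsilon$ and $\beta$, we give a polynomial-time algorithm whose regret is
$$1+R^{-(\beta-1)/2}\min\{e^B,\sqrt T\}$$
up to factors polynomial in the dimension, the coverage, $B$ and $\log T$. Assuming that LPN or LWE is subexponentially hard, we prove a matching lower bound for all polynomial-time learners, including those that allocate labels adaptively. The same bounds, divided by $T$, hold offline. With one label per prompt, regret $\mathrm{poly}(B)\log T$ is attainable if either privacy or efficiency is dropped, but not when both are required. Repeating a few comparisons restores it, up to logarithms, with no extra labels and no loss of privacy. The replication needed is $\min\{e^{2B},T\}^{1/(\beta-1)}$, up to a factor $T^{o(1)}$.

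## 1 INTRODUCTION

In reinforcement learning from human feedback (RLHF), a policy is trained on pairwise comparisons to maximize
$$J(\pi)=\mathbb E_{s\sim d_0,\,a\sim\pi}\Big[r^*(s,a)-\beta^{-1}\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}\Big].$$
An offline learner is judged by $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$, where $\pi^*$ maximizes $J$. An online learner is judged by $\mathrm{Reg}=\sum_{t\le T}\mathrm{SubOpt}(\pi_t)$.

Wu et al. (2025) showed that the fast rates of this objective survive local privacy of the labels. Writing $\rho=(e^\epsilon-1)/(e^\epsilon+1)$, they obtain an offline gap of order $1/(\rho^2T)$ and regret of order $\rho^{-2}\log T$. Both bounds are exponential in the reward range $B$, and the online one carries a factor $e^{2B}$. They leave computationally efficient logarithmic regret as an open problem.

For an arbitrary reward class, even fitting a reward can be intractable. We therefore consider linear rewards, for which the non-private likelihood is concave. The factor $e^{2B}$ is central to the problem, since it makes a logarithmic bound vacuous once $B\ge\frac12\log T$. Our first question is:

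*1. Can a private polynomial-time learner attain the fast rates without an exponential dependence on the reward range?*

With one label per prompt the answer is no, and the obstacle is purely computational. This raises a second question:

*2. Can the same number of equally private labels be collected in a way that removes the obstacle?*

We allow up to $R$ labelers per prompt and keep the average at one. Define
$$\kappa=\min\Big\{1,\frac1{\rho\sqrt R}\Big\},\qquad W=\min\{e^B,\rho\sqrt T\},\qquad \Psi=\frac{\kappa^{\beta-1}W}{\rho^2}.$$
Our contributions are as follows.

- We give a polynomial-time algorithm with regret $\rho^{-2}+\Psi$ and offline gap $(\rho^{-2}+\Psi)/T$, up to polynomial factors in the dimension, coverage, $B$ and $\log T$ (Theorems 4.1 and 5.1). For large $R$, the regret is polylogarithmic and has no exponential factor.
- Under LPN or LWE, no polynomial-time learner improves on $\Psi$ by a power of $T$ when this term dominates by a power of $T$ (Theorems 4.2 and 5.2). This determines the exponents of $T$, $e^B$, $\rho$ and $R$ together.
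- For $R=1$, a non-private efficient learner and a private inefficient learner both have regret $\mathrm{poly}(B)\log T$ (Theorem 5.4). Hence $\Psi$ is a price paid only for privacy and efficiency together.

## 2 RELATED WORK

**Non-private KL-regularized RLHF.** Fast rates and logarithmic regret were established by Zhao et al. (2024, 2025), and sharpened for multi-armed bandits by Ji et al. (2026). Wang et al. (2026) analyze greedy sampling without an eluder dimension, at a cost exponential in the inverse temperature. Foster et al. (2025) show that coverage governs the computation needed to explore with a sampling oracle. Our lower bound has a different cause, since it uses two actions and a uniform reference policy. Chen et al. (2025) remove the exponential dependence on $B$ from the non-private online sample complexity.

**Locally private RLHF.** Chowdhury et al. (2024) estimate linear rewards with a debiased convex loss. Zhou et al. (2025) and Weng et al. (2026) give square-root rates for private alignment. These bounds, like the fast rates of Wu et al. (2025), are exponential in the reward range. We know of no earlier computational lower bound in this line of work.

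**Hardness of learning from noisy labels.** The closest earlier lower bound is that of Diakonikolas et al. (2023). They show that statistical query algorithms and low-degree tests need quadratically many samples to learn halfspaces under random classification noise. We borrow their idea of hiding a rare halfspace. In their model, logarithmically many repetitions would remove the noise. Our bound covers all polynomial-time algorithms and polynomially many adaptive repetitions. Cryptographic hardness is known for Massart noise (Diakonikolas et al., 2022). Our encoding of equations by random preimages and one-hot blocks follows Jain et al. (2024) and Bangachev et al. (2024).

**Repeated labeling.** Whether to label more examples or relabel old ones is a long-standing statistical question (Sheng et al., 2008; Dorner and Hardt, 2024). Here repetition is not needed statistically, and its benefit is computational.

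## 3 PRELIMINARY

### 3.1 Offline and Online KL-regularized RLHF

The action set $\mathcal A$ is finite. Let $\sigma(u)=1/(1+e^{-u})$.

**Assumption 3.1 (Linear Bradley–Terry model).** Features $\phi(s,a)\in\mathbb R^d$ are known and have norm at most 1. The set $\Theta$ is a known polytope in the ball of radius $D\ge1$. For all $\theta\in\Theta$, the reward $r_\theta=\langle\theta,\phi\rangle$ takes values in $[0,B]$, where $B\ge1$. We have $r^*=r_{\theta^*}$ for some $\theta^*\in\Theta$. Each labeler independently prefers $a$ to $a'$ with probability $\sigma(r^*(s,a)-r^*(s,a'))$.

**Assumption 3.2 (Regularization and coverage).** We have $\beta\ge2$ and $\pi^*(a|s)\le C\pi_{\rm ref}(a|s)$ for all $s,a$.

Let $\pi_\theta\propto\pi_{\rm ref}\,e^{\beta r_\theta}$. Then $\pi^*=\pi_{\theta^*}$ and $\mathrm{SubOpt}(\pi)=\beta^{-1}\mathbb E_s\mathrm{KL}(\pi\|\pi^*)$.

**Offline setting.** The learner first fixes possibly random counts $N_t\in\{0,\dots,R\}$ with $\mathbb E\sum_{t\le T}N_t\le T$. It then receives $T$ independent triples $s_t\sim d_0$, $a_t,a_t'\sim\pi_{\rm ref}$, with $N_t$ labels for the $t$-th.

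**Online setting.** In round $t$ the learner announces $\pi_t$, sees $s_t\sim d_0$, draws $a_t\sim\pi_t$, and chooses a second response $a'_t$. It may request up to $R$ labels, one at a time. For every $t$, the expected number of labels requested in the first $t$ rounds must be at most $t$.

The case $R=1$ gives the protocols of Wu et al. (2025), who also charge regret to only one of the two responses.

We assume $\rho^2T\ge1$ and $R\le T$, and set $L=\log(8DT)$. A learner is *efficient* if it runs in time polynomial in $T$, $d$, $|\mathcal A|$ and the input length, and gives each policy as a circuit computing its probabilities. We ignore exponentially small rounding errors.

### 3.2 Privacy in Human Feedback

Each labeler holds one label in $\{\pm1\}$ and flips it with probability $(1-\rho)/2$ before releasing it. This randomized response is $\epsilon$-locally differentially private. Repeated labels come from different labelers, so the guarantee does not depend on $R$.

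Our lower bounds also cover adaptively chosen $\epsilon$-private randomizers given by explicit tables $(P_+,P_-)$. Such a randomizer equals randomized response followed by the channel $(e^\epsilon P_\pm-P_\mp)/(e^\epsilon-1)$ (Kairouz et al., 2015).

### 3.3 Hardness Assumption

A *noisy equation* is a pair $(v,\langle v,u\rangle+\nu)$. Here $u\in\mathbb F_q^m$ is a uniform secret shared by all equations, $v\in\mathbb F_q^m$ is uniform, and $\nu$ is independent noise. There are two standard cases.

- **LPN:** $q=2$, and $\nu$ is Bernoulli with a constant rate in $(0,1/2)$.
- **LWE:** $q$ is the least prime at least $m^2$, and $\nu$ is a rounded Gaussian of standard deviation $\sqrt m$ (Regev, 2009).

In both cases $\nu$ is symmetric, and $\lambda=\mathbb E\cos(2\pi\nu/q)$ is bounded below by a positive constant for large $m$.

**Assumption 3.3.** In at least one of the two cases, the following holds for every constant $c$ and all large $m$. No circuit of size $q^{c\sqrt m}$ distinguishes noisy equations from uniform pairs with advantage $1/3$.

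For LPN this is the $2^{\omega(\sqrt m)}$ level of hardness used by Yu and Zhang (2016). The best known attacks take time $2^{\Omega(m/\log m)}$. Only our lower bounds use the assumption.

## 4 OFFLINE PRIVATE KL-REGULARIZED RLHF WITH REPEATED LABELS

### 4.1 Algorithm and Upper Bound

Under randomized response, a lopsided comparison carries little signal but as much noise as any other, so it should receive a small weight. A learner can compute that weight only from its current estimate. It will then nearly ignore the comparisons that it wrongly believes to be lopsided.

Algorithm 1 finds these by occasional audits. Its update is the online Newton step (Hazan et al., 2007), and its audit sizes are drawn as in randomized multilevel Monte Carlo (Rhee and Glynn, 2015).

**Algorithm 1: Audited Newton Estimation**

Take any $\theta_1\in\Theta$. Set $V_0=I/(4D^2)$, $j_*=\lfloor\log_2R\rfloor$ and $\delta_N=\sqrt{L/(\rho^2N)}$. For $t=1,\dots,T$:

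1. Receive $(s_t,a_t,a'_t)$. Set $\psi_t=\phi(s_t,a_t)-\phi(s_t,a_t')$, $\hat\Delta_t=\langle\theta_t,\psi_t\rangle$ and $\hat p_t=\sigma(\hat\Delta_t)$.
2. Draw a mode independently of everything else. With probability $1/2$ the round is *regular* and $N_t=1$. For each $0\le j\le j_*$, with probability $2^{-j-1}/(1+j_*)$ it is an *audit* and $N_t=2^j$. Otherwise $N_t=0$.
3. If $N_t>0$, let $\bar z_t$ be the mean of $N_t$ private labels, and set $\bar y_t=(1+\bar z_t/\rho)/2$.
4. With $\eta_t=\rho^2(\sigma'(\hat\Delta_t)+1/W)/(8B)$, set
$$g_t=\begin{cases}\eta_t(\hat p_t-\bar y_t)&\text{in a regular round},\\ \mathrm{sign}(\hat p_t-\bar y_t)/(2B)&\text{in an audit with }|\hat p_t-\bar y_t|>\delta_{N_t},\\0&\text{otherwise.}\end{cases}$$
5. Set $V_t=V_{t-1}+g_t^2\psi_t\psi_t^\top$. Let $\theta_{t+1}$ be the projection of $\theta_t-g_tV_t^{-1}\psi_t$ onto $\Theta$ in the norm $\|\cdot\|_{V_t}$.

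We have $\mathbb EN_t=1$, and the counts can be drawn in advance. The offline learner picks $t$ uniformly from $\{1,\dots,T\}$ and returns the clipped policy
$$\pi^{\rm clip}_{\theta_t}(a|s)=\pi_{\rm ref}(a|s)\min\{Z_se^{\beta r_{\theta_t}(s,a)},\,3C\},$$
where $Z_s$ makes the probabilities sum to one. Define
$$\bar\kappa=\min\{1,23\sqrt L\,\kappa\},\qquad \Gamma=\frac{\beta^2B^2dL}{\rho^2}\big(L^2+\bar\kappa^{\beta-1}W\big).$$

**Theorem 4.1 (Offline upper bound).** Under Assumptions 3.1 and 3.2, this learner is efficient and satisfies $\mathbb E\,\mathrm{SubOpt}=O(C^2\Gamma/T)$.

**Proof sketch:** The suboptimality is controlled by a pairwise loss that discounts lopsided comparisons. Regular rounds control this loss when the estimate has roughly the right degree of lopsidedness. Audits catch the other errors whenever the predicted preference probability is off by more than about $\kappa$. The remaining comparisons are lopsided under both the estimate and the truth, and their loss is discounted by $\bar\kappa^{\beta-1}$. The full proof is in Appendix B.1.

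### 4.2 Lower Bound Analysis

**Theorem 4.2 (Offline lower bound).** Suppose Assumption 3.3 holds. Fix constants $\beta\ge2$, $\epsilon_0>0$ and $\gamma\in(0,1)$, and an efficient learner. Let $T$ be sufficiently large, and let $\epsilon\le\epsilon_0$ and $1\le B,R\le T$ satisfy $\kappa^{\beta-1}W\ge T^\gamma$. Then there is an instance on which
$$\mathbb E\,\mathrm{SubOpt}\ge T^{-\gamma}\,\Psi/T.$$
The instance has $d\le T^\gamma$, $\Theta=[0,B]^d$, two actions, a uniform reference policy (so $C=2$), and a known prompt distribution.

**Proof sketch:** The proof, in Appendix B.2, has three steps.

- *Step 1:* We hide a rare set of prompts on which the worse response wins with probability slightly below $\kappa$. On all other prompts it wins less often.
- *Step 2:* We view the likelihood ratio of a whole list of $R$ labels as a function of the prompt. Noisy equations let us sample exactly from its high-frequency part.
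- *Step 3:* Removing low frequencies preserves the martingale property of likelihood ratios. The simulation error is therefore paid only for labels that the learner reads, however adaptively it reads them.

**Remark (Comparison with prior work).** The lower bound of Wu et al. (2025) is statistical and has order $1/(\rho^2T)$ for small $\epsilon$. For $R=1$ and $B\ge\frac12\log T$, Theorem 4.2 shows that efficient learners are limited to about its square root.

## 5 ONLINE PRIVATE KL-REGULARIZED RLHF WITH REPEATED LABELS

The online learner runs Algorithm 1 with $\pi_t=\pi_{\theta_t}$, $a_t\sim\pi_t$ and $a_t'\sim\pi_{\rm ref}$. It uses no exploration bonus and does not need to know $C$. The proofs for this section are in Appendix C.

**Theorem 5.1 (Regret upper bound).** Under Assumptions 3.1 and 3.2, this learner is efficient and satisfies $\mathbb E\,\mathrm{Reg}=O(C\Gamma)$. In particular, if $R\ge\min\{T,\,529LW^{2/(\beta-1)}/\rho^2\}$, then
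$$\mathbb E\,\mathrm{Reg}=O\big(C\beta^2B^2dL^3/\rho^2\big).$$

**Theorem 5.2 (Regret lower bound).** Under the hypotheses of Theorem 4.2, every efficient online learner has $\mathbb E\,\mathrm{Reg}\ge T^{-\gamma}\Psi$ on an instance of the kind described there. This holds even if it may compare responses unrelated to $\pi_t$ and may return to earlier prompts, within the same label limits.

**Corollary 5.3 (The regret exponent).** Fix $\epsilon$, $\beta\ge2$ and $\alpha\in[0,1]$. Let $B=\log T$ and $R=\lceil T^\alpha\rceil$, and put
$$x^*=\max\Big\{0,\frac{1-\alpha(\beta-1)}2\Big\}.$$
An efficient learner attains regret $\widetilde O(Cd\,T^{x^*})$. If $x^*>0$ and Assumption 3.3 holds, no efficient learner guarantees regret $\mathrm{poly}(C,d,L)\,T^x$ for any $x<x^*$.

Neither privacy nor efficiency alone forces this behavior.

**Theorem 5.4 (Dropping one requirement).** Let $R=1$, and suppose Assumptions 3.1 and 3.2 hold.

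1. Without privacy, an efficient learner has $\mathbb E\,\mathrm{Reg}=O(C\beta^2B^2dL)$.
2. With privacy, a learner with unbounded computation has $\mathbb E\,\mathrm{Reg}=O(C\beta^2Bd^2L/\rho^2)$.

The same bounds, multiplied by $C/T$, hold for the offline gap.

**Remark (Comparison with prior work).** Even for $R=1$, Theorem 5.1 gives efficient polylogarithmic regret with $e^B$ in place of the $e^{2B}$ of Wu et al. (2025). By Theorem 5.2, this factor cannot be lowered to $e^{(1-c)B}$ for any $c>0$. Their theorem is more general in two respects: it allows nonlinear classes, and it has no coverage factor.

## 6 CONCLUSION

For linear rewards, we determined the polynomial-time rates of locally private KL-regularized RLHF, with lower bounds conditional on LPN or LWE. With one label per prompt, the exponential dependence on the reward range is a computational barrier. Sending a few comparisons to many labelers removes it, and the inverse temperature determines how many are needed. We have not treated $\beta<2$ or implicitly given action sets, and we have not optimized the dependence on $d$ and $C$.

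# Appendix

## A Useful Lemmas

Define $\vartheta(u)=\arctan(e^{\beta u/2})$ and the pairwise loss $\Phi(u,v)=(\vartheta(u)-\vartheta(v))^2$. Note that $\Phi(-u,-v)=\Phi(u,v)$.

**Lemma A.1.** Let $u,v\in[-B,B]$ and $K=(\sigma(u)-\sigma(v))(u-v)$. Let $\chi\le1$ be the maximum of $4\sigma'$ between $u$ and $v$. Then:

(a) $\max\{\sigma'(u),\sigma'(v)\}(u-v)^2\le3BK$ and $(u-v)^2\le4e^BK$.

(b) $\Phi(u,v)\le\beta^2(\sigma(u)-\sigma(v))^2$ and $\Phi(u,v)\le\beta^2\chi^{\beta-1}K$.

(c) $\chi\le4\sigma'(u)e^{|u-v|}$ and $\chi\le4\sigma'(u)+4|\sigma(u)-\sigma(v)|$.

*Proof.* The function $\log\sigma'$ is 1-Lipschitz, and $\sigma'=\sigma(1-\sigma)$ is a 1-Lipschitz function of $\sigma$. This gives (c). It also gives
$$|\sigma(u)-\sigma(v)|\ge\sigma'(u)(1-e^{-|u-v|})\ge\sigma'(u)\frac{|u-v|}{1+|u-v|},$$
and the same with $\sigma'(v)$. Part (a) follows from $1+|u-v|\le3B$ and $4\sigma'(w)\ge e^{-|w|}$.

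For (b), we have $\vartheta'(w)=\beta/(4\cosh(\beta w/2))$. Since $\beta\ge2$, this is at most $\beta/(2+2\cosh w)=\beta\sigma'(w)$, which gives the first bound. Between $u$ and $v$ we also have $\vartheta'(w)^2\le\frac{\beta^2}4e^{-\beta|w|}\le\beta^2\chi^{\beta-1}\sigma'(w)$. Cauchy–Schwarz gives the second bound. ∎

**Lemma A.2 (From pairs to policies).** Write $\Delta_\theta=r_\theta(s,a)-r_\theta(s,a')$. For every $\theta\in\Theta$,
$$\mathrm{SubOpt}(\pi_\theta)\le12BC\;\mathbb E_{s,\,a\sim\pi_\theta,\,a'\sim\pi_{\rm ref}}\Phi(\Delta_\theta,\Delta_{\theta^*}),$$
$$\mathrm{SubOpt}(\pi_\theta^{\rm clip})\le144BC^2\;\mathbb E_{s,\,a,a'\sim\pi_{\rm ref}}\Phi(\Delta_\theta,\Delta_{\theta^*}).$$

*Proof.* Fix $s$. Let $\hat w$ and $w$ be the densities, with respect to $\pi_{\rm ref}$, of the policy in question and of $\pi^*$. Put $y=\sqrt{\hat w/w}$. Both densities lie in $[e^{-\beta B},e^{\beta B}]$, so $\log y\le\beta B$.

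We use the standard inequality
$$2y^2\log y-y^2+1\le(2+2\max\{0,\log y\})(y-1)^2.$$
For $y\le1$, it holds because $2\log y-3+4/y-1/y^2$ is increasing and vanishes at 1. For $y\ge1$, it holds because $(3y-1)(y-1)-2(2y-1)\log y$ is convex there and has a double zero at 1.

Since $\mathbb E_{\pi^*}y^2=1$, we have $\mathbb E_{\pi^*}(y-1)^2=2(1-\mathbb E_{\pi^*}y)\le2\mathrm{Var}_{\pi^*}(y)$. Therefore
$$\beta^{-1}\mathrm{KL}\le6B\,\mathrm{Var}_{\pi^*}(y).\tag{1}$$

Let $\tilde\Delta=\beta^{-1}\log(\hat w(a)/\hat w(a'))$. The formula for the sine of a difference gives
$$w(a)w(a')(y(a)-y(a'))^2=(\hat w(a)+\hat w(a'))(w(a)+w(a'))\sin^2\!\big(\vartheta(\tilde\Delta)-\vartheta(\Delta_{\theta^*})\big).\tag{2}$$

For $\pi_\theta$ we have $\tilde\Delta=\Delta_\theta$. Average (2) over $a,a'\sim\pi_{\rm ref}$. The left side becomes $2\mathrm{Var}_{\pi^*}(y)$. By symmetry, the right side is at most $4C\,\mathbb E_{a\sim\pi_\theta,a'\sim\pi_{\rm ref}}\Phi$. With (1), this proves the first claim.

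For the clipped policy, the set $\{y^2\le2\}$ has $\pi^*$-mass at least $1/2$. The variance is at most the mean squared distance to any constant, so
$$\mathrm{Var}_{\pi^*}(y)\le2\,\mathbb E_{a,a'\sim\pi^*}\big[(y(a)-y(a'))^2\,\mathbf 1\{y(a')^2\le2\}\big].$$
Clipped actions have $y^2\ge3$, so $a'$ is not clipped here. If $a$ is not clipped, then $\tilde\Delta=\Delta_\theta$. If it is clipped, then $\Delta_{\theta^*}<\tilde\Delta\le\Delta_\theta$. In both cases (2) is at most $12C^2\Phi(\Delta_\theta,\Delta_{\theta^*})$. Now apply (1). ∎

**Lemma A.3 (Hazan et al., 2007).** Let $E_t=\langle\theta_t-\theta^*,\psi_t\rangle$. For any scalars $|g_t|\le1$, the update in step 5 satisfies $\sum_t(2g_tE_t-g_t^2E_t^2)\le3dL$.

*Proof.* Projection does not increase the distance to $\theta^*$, so
$$\|\theta_{t+1}-\theta^*\|_{V_t}^2\le\|\theta_t-\theta^*\|^2_{V_{t-1}}+g_t^2E_t^2-2g_tE_t+g_t^2\|\psi_t\|^2_{V_t^{-1}}.$$
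The last term is at most $\log(\det V_t/\det V_{t-1})$. Summing over $t$ gives the bound $1+d\log(1+16D^2T)\le3dL$. ∎

## B Proofs of Section 4

### B.1 Upper bound

Write $\Delta_t=\langle\theta^*,\psi_t\rangle$, $p_t=\sigma(\Delta_t)$, $K_t=(\hat p_t-p_t)E_t$ and $\Phi_t=\Phi(\hat\Delta_t,\Delta_t)$.

**Lemma B.1.** For any adaptively chosen triples, Algorithm 1 satisfies $\mathbb E\sum_t\Phi_t=O(\Gamma/B)$.

*Proof.* Condition on the past, on $\psi_t$ and on the mode. When $N_t>0$, we have $\mathbb E\bar y_t=p_t$ and $|\hat p_t-\bar y_t|\le1/\rho$. In particular $|g_t|\le1$. Let $X_t=2g_tE_t-g_t^2E_t^2$.

**Step 1: Regular rounds.** Here $\mathbb EX_t\ge2\eta_tK_t-\eta_t^2E_t^2/\rho^2$, and
$$\frac{\eta_t^2E_t^2}{\rho^2}\le\frac{\rho^2}{32B^2}\Big(\sigma'(\hat\Delta_t)^2E_t^2+\frac{E_t^2}{W^2}\Big)\le\eta_tK_t+\frac1T.$$
The first term in parentheses is bounded by Lemma A.1(a). So is the second when $W=e^B$. When $W=\rho\sqrt T$, we use $E_t^2\le4B^2$ instead. Hence $\mathbb EX_t\ge\eta_tK_t-1/T$.

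**Step 2: Audits.** By Hoeffding's inequality, $|\bar y_t-p_t|\le\delta_{N_t}$ except with probability $2e^{-2L}\le1/(2T)$. On this event a nonzero $g_t$ has the sign of $E_t$. Since $|g_tE_t|\le1$, it follows that $X_t\ge|g_tE_t|$. Off the event, $X_t\ge-3$.

Let $\delta_*=\delta_{2^{j_*}}$ and $I_t=\mathbf 1\{|\hat p_t-p_t|>2\delta_*\}$. If $I_t=1$, let $N$ be the least power of two with $2\delta_N<|\hat p_t-p_t|$. Then $1<N\le2^{j_*}$, and minimality gives $N\le8L/(\rho^2(\hat p_t-p_t)^2)$.

Since $1+j_*\le2L$, an audit of size $N$ has probability at least $\rho^2(\hat p_t-p_t)^2/(32L^2)$. On the Hoeffding event it has $|g_t|=1/(2B)$. Averaging over modes and applying Lemma A.3, we obtain
$$\mathbb E\sum_t\Big[\frac{\eta_tK_t}2+\frac{\rho^2(\hat p_t-p_t)^2|E_t|I_t}{128BL^2}\Big]\le3dL+4.\tag{3}$$

**Step 3: Bounding the loss.** Apply Lemma A.1(b) and (c) with $u=\hat\Delta_t$ and $v=\Delta_t$, using $\chi^{\beta-1}\le\chi$. There are three cases.

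- If $|E_t|<1$, then $\chi\le11\sigma'(\hat\Delta_t)$.
- If $I_t=0$, then $\chi\le\max\{8\sigma'(\hat\Delta_t),\bar\kappa\}$, because $\min\{1,16\delta_*\}\le\bar\kappa$.
- Otherwise, $\Phi_t\le\beta^2(\hat p_t-p_t)^2|E_t|I_t$.

In all cases,
$$\Phi_t\le\beta^2\big[(11\sigma'(\hat\Delta_t)+\bar\kappa^{\beta-1})K_t+(\hat p_t-p_t)^2|E_t|I_t\big].$$
By (3), the expected sums of $\sigma'(\hat\Delta_t)K_t$, of $K_t$ and of $(\hat p_t-p_t)^2|E_t|I_t$ are at most $O(BdL/\rho^2)$ times $1$, $W$ and $L^2$, respectively. ∎

*Proof of Theorem 4.1.* The $t$-th triple is independent of $\theta_t$. The second bound of Lemma A.2 and Lemma B.1 therefore give the result. Each update is a convex quadratic program, and $Z_s$ is found by sorting the actions, so the learner is efficient. ∎

### B.2 Lower bound

In this subsection, constants may depend on $\beta$, $\epsilon_0$, $\gamma$ and the noise law. Limits are as $T\to\infty$.

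**Parameters.** Let $M=\lceil(8+\beta)/\gamma\rceil\ge10$. For a secret dimension $m$, set
$$\ell=\lceil2\sqrt m\rceil,\qquad k=M\ell,\qquad Q=q^M,\qquad\mu=Q^{-k}.$$
Thus $2^k\le Q^\ell=\mu^{-1/M}$.

Choose the largest $m$ with $1/\mu\le(\kappa W)^{1-1/M}$. We have $T^\gamma\le\kappa W\le\sqrt T$, and the values of $\log(1/\mu)$ at consecutive $m$ have ratio tending to one. Hence $1/\mu\ge(\kappa W)^{1-2/M}$ for large $T$. In particular, any polynomial in $T$ is $q^{O(\sqrt m)}$. Put
$$\kappa_0=\kappa\mu^{1/M},\qquad n=\Big\lfloor\frac{\mu^{-2+7/M}}{\rho^2\kappa_0^2}\Big\rfloor.$$
Substitution gives
$$\frac1{\mu\kappa_0}\le W\le e^B,\qquad n\le\frac{W^2}{\rho^2}\le T,\qquad n\mu\kappa_0^\beta\ge\frac{(\kappa W)^{1-(7+\beta)/M}\kappa^{\beta-2}}{2\rho^2}\ge\frac{\Psi}{2T^{\gamma/2}}.\tag{4}$$

**The hard family.** A prompt is $x=(x_1,\dots,x_k)$ with $x_j\in\mathbb F_q^{M\times\ell}$. Let $U$ be the uniform law on prompts. The actions are $0$ and $1$, and $\pi_{\rm ref}$ is uniform. In terms of standard basis vectors, the features are
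$$\phi(x,0)=\mathbf e_0,\qquad\phi(x,1)=\frac1k\sum_j\mathbf e_{(j,x_j)}.$$
Then $d=kQ^\ell+1\le T^\gamma$, and $\Theta=[0,B]^d$ satisfies Assumption 3.1.

A member of the family is given by nonzero vectors $u_1,\dots,u_k\in\mathbb F_q^\ell$. Its parameter is
$$\theta^*_0=\log\frac1{\mu\kappa_0},\qquad\theta^*_{(j,x_j)}=\mathbf 1\{x_ju_j=0\}\log\frac1\mu,$$
which lies in $\Theta$ by (4).

Let $b(x)=(x_ju_j)_{j\le k}$, which is uniform on $(\mathbb F_q^M)^k$ under $U$. Write $|b|$ for the number of nonzero blocks, and let $h(b)=Q^{-|b|}$. Then $r^*(x,1)-r^*(x,0)=\log(\kappa_0h)$, so action 1 wins with probability
$$f=\frac{\kappa_0h}{1+\kappa_0h}.$$
The hidden set $H=\{x:b(x)=0\}$ has mass $\mu$.

Let $P_0$ be the law on $\{\pm1\}$ with mean $-\rho$. A private label for the pair $(1,0)$ has law
$$P_0(z)\,(1+\zeta(z)f),\qquad\text{where }\zeta(z)=\rho z/P_0(z).$$
We have $\mathbb E_{P_0}\zeta=0$, and $|\zeta|=O(\rho)$ because $\epsilon\le\epsilon_0$. Labels for the pair $(0,1)$ are obtained by a sign change, and labels for equal responses are fair coins.

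**Fourier expansion.** A real even function $F$ on $(\mathbb F_q^M)^k$ can be written as $F(b)=\sum_\xi\hat F(\xi)\cos(2\pi\langle\xi,b\rangle/q)$, with $\hat F$ real and even. Call $\xi$ *low* if $|\xi|<\ell$, and *high* otherwise. Split $F=F^{\rm lo}+F^{\rm hi}$ accordingly.

**Lemma B.2.** Let $P$ be analytic near the disc $|\omega|\le2$, with real Taylor coefficients. Suppose $P(0)=0$ and $|P|\le A$ on the disc. Then $F=P\circ h$ satisfies
$$\sum_\xi|\hat F(\xi)|\le A,\qquad\|F^{\rm lo}\|_\infty\le A\mu^{1-3/M}.$$

*Proof.* By Cauchy's estimates, $F=\sum_{i\ge1}c_ih^i$ with $\sum_i|c_i|\le A$. We have
$$h^i=\prod_j\big(Q^{-i}+(1-Q^{-i})\mathbf 1\{b_j=0\}\big).$$
Each factor has nonnegative Fourier coefficients that sum to one and are each at most $2/Q$. So the coefficients of $h^i$ sum to one and lie in $[0,2^k\mu]$. There are at most $2^kQ^\ell$ low frequencies, and $4^kQ^\ell\mu\le\mu^{1-3/M}$. ∎

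A *record* is a prompt with a hidden list of $R$ labels. A *reader* sees the prompts of at most $2T$ independent records. It then adaptively uncovers at most $21n$ labels, reading each list in order. A *genuine* record has a prompt from $U$ and independent private labels from a member of the hard family. A *null* record has a prompt from $U$ and independent labels from $P_0$.

**Lemma B.3 (Simulation).** A randomized circuit of size $\mathrm{poly}(T)$ turns pairs in $\mathbb F_q^m\times\mathbb F_q$ into records so that, for every reader:

1. On uniform pairs, the reader's view is within $o(1)$ in total variation of its view on null records.
2. On noisy equations, it is within $o(1)$ of its view on genuine records from a randomly chosen member of the family.

*Proof.* **Step 1: Encode the secret.** Draw uniform matrices $G_1,\dots,G_k\in\mathbb F_q^{\ell\times m}$. With probability at least $1-2^kq^{m-\ell^2}=1-o(1)$, the rows of any $\ell$ of them span $\mathbb F_q^m$. For the secret $u$, the vectors $u_j=G_ju$ are all nonzero with probability at least $1-q^{-m}-kq^{-\ell}=1-o(1)$. Condition on $G$ and $u$ with these properties.

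For each high $\xi$, the linear map $\Pi_\xi(x)=\sum_jG_j^\top x_j^\top\xi_j$ is then onto $\mathbb F_q^m$. It satisfies $\langle\Pi_\xi(x),u\rangle=\langle\xi,b(x)\rangle$.

**Step 2: Stop the likelihood ratio.** For a list $z_1,\dots,z_R$, define
$$\Lambda_j(b)=\prod_{i\le j}(1+\zeta(z_i)f(b)),\qquad S_j=\sum_{i\le j}\zeta(z_i).$$
Let $\iota=\mu^{1/(2M)}$, so that $\kappa_0\rho\sqrt R\le\iota^2$. Let $\tau$ be the first $j$ with $\kappa_0|S_j|>\iota$, or $R$ if there is none. This stopping time depends only on the labels.

For a genuine record, given its prompt, $\kappa_0|\mathbb ES_j|=O(R\rho^2\kappa_0^2)=O(\iota^4)$. Hoeffding's maximal inequality gives $\Pr(\tau<R)\le2e^{-\Omega(\iota^{-2})}=o(1/T)$. At a total cost of $o(1)$, we may therefore replace genuine records by *stopped* records, whose labels after time $\tau$ come from $P_0$.

Now replace $h$ by a complex variable $|\omega|\le2$ in the formula for $f$. On this disc $|f|\le4\kappa_0$. Since $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$, every $j\le\tau$ satisfies
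$$|\log\Lambda_j|\le4\kappa_0|S_j|+O(R\rho^2\kappa_0^2)=O(\iota)$$
on the disc. Both $\Lambda_j-1$ and $\Lambda_jf$ vanish at $\omega=0$. By Lemma B.2, the Fourier coefficients of $\Lambda_j-1$ have absolute sum $O(\iota)$, and
$$\|(\Lambda_j-1)^{\rm lo}\|_\infty=O(\mu^{1-3/M}),\qquad\|(\Lambda_jf)^{\rm lo}\|_\infty=O(\kappa_0\mu^{1-3/M}).\tag{5}$$

**Step 3: Generate the labels first and the prompt second.** Draw $z_1,\dots,z_R$ independently from $P_0$. Compute the $1/\mu$ Fourier coefficients of $F=\Lambda_\tau-1$, which does not require the secret. Then repeat the following trial until it accepts.

- Select each high $\xi$ with probability $|\hat F(\xi)|/\lambda$, and select nothing with the remaining probability. For large $T$ these probabilities sum to at most one.
- If nothing is selected, draw $x\sim U$ and accept with probability $1/2$.
- If $\xi$ is selected, take a fresh input pair $(v,y)$ and draw $x$ uniformly from $\Pi_\xi^{-1}(v)$. Accept with probability $\frac12\big(1+\mathrm{sign}(\hat F(\xi))\cos(2\pi y/q)\big)$.

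In each trial, $x$ is uniform and independent of the selection. On uniform input pairs, the acceptance probability given $x$ is $1/2$, so the record is null.

On noisy equations, $y=\langle\xi,b(x)\rangle+\nu$. Symmetry of $\nu$ gives
$$\mathbb E[\cos(2\pi y/q)\mid x,\xi]=\lambda\cos(2\pi\langle\xi,b(x)\rangle/q).$$
The acceptance probability given $x$ is thus $\frac12(1+F^{\rm hi}(b(x)))$. Since $F^{\rm hi}$ has mean zero, a trial accepts with probability exactly $1/2$. The record therefore has law
$$U(x)\,P_0^{\otimes R}(z)\,\big(1+(\Lambda_\tau-1)^{\rm hi}(b(x))\big).\tag{6}$$
In both cases, allowing only $m$ trials per record costs $2T2^{-m}=o(1)$. This proves the size bound and claim 1.

**Step 4: Pay only for labels that are read.** For each $b$, the sequence $\Lambda_{j\wedge\tau}(b)$ is a martingale under $P_0^{\otimes R}$. Taking the high part is a fixed linear operation on functions of $b$. Hence
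$$\tilde\Lambda_j=1+(\Lambda_{j\wedge\tau}-1)^{\rm hi}$$
is also a martingale, and $\tilde\Lambda_0=1$. So under (6) the prompt is uniform, and given the prompt, the first $j$ labels have density $\tilde\Lambda_j$ with respect to $P_0^{\otimes j}$.

For $j\ge\tau$, the next label has law $P_0$, as in a stopped record. For $j<\tau$, we have $\tilde\Lambda_{j+1}-\tilde\Lambda_j=\zeta(z_{j+1})(\Lambda_jf)^{\rm hi}$. The next label then has law $P_0(z)(1+\zeta(z)\tilde f)$, where $\tilde f=(\Lambda_jf)^{\rm hi}/\tilde\Lambda_j$. By (5) and $\tilde\Lambda_j\ge1/2$,
$$|\tilde f-f|=\frac{|f\,(\Lambda_j-1)^{\rm lo}-(\Lambda_jf)^{\rm lo}|}{\tilde\Lambda_j}=O(\kappa_0\mu^{1-3/M}),$$
uniformly over prompts and histories.

Both label laws have probabilities bounded away from 0 and 1, and these probabilities differ by $\rho|\tilde f-f|$. Their KL divergence is thus $O(\rho^2\kappa_0^2\mu^{2-6/M})$. The records are independent given $G$ and $u$. By the chain rule, the divergence between the reader's views on simulated and stopped records is
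$$O(n\rho^2\kappa_0^2\mu^{2-6/M})=O(\mu^{1/M}).$$
Pinsker's inequality proves claim 2. ∎

Write $\mathrm{SubOpt}_U$ for the gap when $d_0=U$.

**Lemma B.4.** Consider a circuit of size $\mathrm{poly}(T)$ that receives $T$ genuine records and reads at most $20n$ labels. Under Assumption 3.3, for large $T$, it cannot output a policy with
$$\mathrm{SubOpt}_U\le\frac{\mu\kappa_0^\beta}{50\beta}$$
with probability at least $0.9$ on every member of the family.

*Proof.* Suppose that it can, and call its output $\hat\pi$. Let $\hat H=\{x:\hat\pi(1|x)\ge\kappa_0^\beta/4\}$.

On $H$ we have $\pi^*(1|x)\ge\kappa_0^\beta/2$. Off $H$ we have $\pi^*(1|x)\le(\kappa_0/Q)^\beta\le\kappa_0^\beta/16$. So every $x\in\hat H\triangle H$ satisfies
$$\mathrm{KL}(\hat\pi\|\pi^*)\ge\big(\sqrt{\hat\pi(1|x)}-\sqrt{\pi^*(1|x)}\big)^2\ge\kappa_0^\beta/25.$$
When the circuit succeeds, it follows that $U(\hat H\triangle H)\le\mu/2$.

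Take $n$ further records and read one label $z_i$ from each. Set
$$N=\sum_i\mathbf 1_{\hat H}(x_i),\qquad Y=\sum_i\mathbf 1_{\hat H}(x_i)(z_i+\rho),\qquad Y_0=\frac{n\rho\kappa_0\mu}4.$$
Accept if $N\le2n\mu$ and $Y\ge Y_0$. Note that $n\mu\to\infty$ and $n\mu/Y_0^2=O(\mu^{1-7/M})\to0$.

For genuine records, $\mathbb E[z+\rho\mid x]=2\rho f$. This is nonnegative everywhere and at least $\rho\kappa_0$ on $H$. Given a successful output, $\mathbb EN\le\frac32n\mu$, $\mathbb EY\ge2Y_0$ and $\mathrm{Var}\,Y\le6n\mu$. By Chebyshev's inequality, the test accepts with probability at least $0.9-o(1)$.

For null records, condition on $\hat H$ and the new prompts. Then $Y$ has mean zero and variance at most $N$. The test accepts with probability at most $2n\mu/Y_0^2=o(1)$.

The circuit and the test together form a reader. By Lemma B.3, we obtain a distinguisher of size $q^{O(\sqrt m)}$ with advantage $0.9-o(1)$. This contradicts Assumption 3.3. ∎

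*Proof of Theorem 4.2.* Add a dummy prompt whose features are zero. Let $d_0$ draw from $U$ with probability $n/T$, and give the dummy prompt otherwise. Then $\mathrm{SubOpt}\ge(n/T)\,\mathrm{SubOpt}_U$.

Suppose the learner has $\mathbb E\,\mathrm{SubOpt}<T^{-\gamma}\Psi/T$ on every member of the family. By (4),
$$\mathbb E\,\mathrm{SubOpt}_U\le T^{-\gamma}\Psi/n=o(\mu\kappa_0^\beta).\tag{7}$$
We can generate its data from $T$ records, using fair coins for the dummy prompt. The counts $N_t$ are independent of the prompts, so it reads at most $n$ labels from the records in expectation.

Abort if it tries to read more than $20n$, which has probability at most $1/20$. By (7) and Markov's inequality, the resulting circuit meets the accuracy in Lemma B.4 with probability at least $0.95-o(1)$. This is a contradiction. ∎

## C Proofs of Section 5

*Proof of Theorem 5.1.* The first bound of Lemma A.2 gives $\mathbb E\,\mathrm{Reg}\le12BC\,\mathbb E\sum_t\Phi_t$. Now apply Lemma B.1.

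If $R\ge529LW^{2/(\beta-1)}/\rho^2$, then $\bar\kappa^{\beta-1}W\le1$. If $R=T$, then $\bar\kappa^{\beta-1}W\le\bar\kappa W\le23\sqrt L$. Either case gives the second claim. ∎

*Proof of Theorem 5.2.* Take $d_0=U$, and suppose $\mathbb E\,\mathrm{Reg}<T^{-\gamma}\Psi$ on every member of the family. Run the first $n\le T$ rounds on genuine records, and output $\pi_t$ for a uniform $t\le n$. Every term of the regret is nonnegative, so this policy satisfies (7).

These rounds read at most $n$ labels in expectation. Aborting after $20n$ labels again contradicts Lemma B.4. That lemma allows the lists to be read in any adaptive order, which covers the more permissive protocol. ∎

*Proof of Corollary 5.3.* Here $\kappa^{\beta-1}W=\Theta(T^{(1-\alpha(\beta-1))/2})$. The upper bound follows from Theorem 5.1. The lower bound follows from Theorem 5.2 with $\gamma$ small in terms of $x^*$, $x^*-x$ and the degree of the polynomial. ∎

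*Proof of Theorem 5.4.* By Lemma A.2, it suffices in both settings to bound $\mathbb E\sum_t\Phi_t$. Both learners request one label per round.

**Part 1.** Here $\rho=1$ and $\bar y_t\in\{0,1\}$. Use step 5 of Algorithm 1 with $g_t=(\hat p_t-\bar y_t)/(5B)$. Given the past and $\psi_t$, Lemma A.1(a) gives
$$\mathbb E(\hat p_t-\bar y_t)^2E_t^2=\big((\hat p_t-p_t)^2+\sigma'(\Delta_t)\big)E_t^2\le2BK_t+3BK_t.$$
So $\mathbb E[2g_tE_t-g_t^2E_t^2]\ge K_t/(5B)$. Lemmas A.3 and A.1(b) yield $\mathbb E\sum_t\Phi_t\le15\beta^2BdL$.

**Part 2.** Let $\mathcal N\subset\Theta$ be a $1/T$-net with $\log|\mathcal N|\le dL$. Put $p_t(\theta)=\sigma(\langle\theta,\psi_t\rangle)$ and $\eta=\rho^2/8$. Define exponential weights on $\mathcal N$ by
$$w_t(\theta)\propto\exp\Big(-\eta\sum_{i<t}(p_i(\theta)-\bar y_i)^2\Big).$$
By the centerpoint theorem (Rado, 1946), there is a point $\theta_t\in\mathrm{conv}\,\mathcal N$ such that every closed halfspace containing it has $w_t$-mass at least $1/(d+1)$. The learner uses this $\theta_t$.

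Let $X_t(\theta)=(p_t(\theta)-\bar y_t)^2-(p_t-\bar y_t)^2$. Its conditional mean is $(p_t(\theta)-p_t)^2$, and $|X_t(\theta)|\le2|p_t(\theta)-p_t|/\rho$. Let $\theta^\circ$ be the net point nearest to $\theta^*$. Telescoping, and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$, give
$$-dL-\eta\sum_tX_t(\theta^\circ)\le\sum_t\log\mathbb E_{w_t}e^{-\eta X_t}\le\sum_t\mathbb E_{w_t}[-\eta X_t+\eta^2X_t^2].$$
Take expectations and use $|p_t(\theta^\circ)-p_t|\le1/T$. This gives
$$\mathbb E\sum_t\mathbb E_{w_t}(p_t(\theta)-p_t)^2=O(dL/\rho^2).$$

On the halfspace $\{\theta:E_t\langle\theta-\theta_t,\psi_t\rangle\ge0\}$, monotonicity of $\sigma$ gives $|p_t(\theta)-p_t|\ge|\hat p_t-p_t|$. Hence $(\hat p_t-p_t)^2\le(d+1)\,\mathbb E_{w_t}(p_t(\theta)-p_t)^2$. By Lemma A.1(b), $\mathbb E\sum_t\Phi_t=O(\beta^2d^2L/\rho^2)$. ∎
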